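# The Price of Long Inner Loops in Variance-Reduced Bilevel Optimization: Tight Bounds under a Replay Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the dimension-free complexity of stochastic nonconvex-strongly-convex bilevel optimization with smooth samples. The algorithms ALS-SPIDER and ALS-STORM of Huo and Su reach $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ with $O(\epsilon^{-1.5})$ samples, using $T$ lower-level and $J$ auxiliary updates per iteration, for constant $T$ and $J$. Only the first of their $T$ equal lower-level batches is *replayed*, that is, evaluated at a second upper-level point.

We consider all randomized algorithms that use the same oracles and spend at most a fraction $1/T$ of their lower-level gradient budget on replays. Suppose that the sample gradient $\nabla_yG$ has bounded derivatives up to order $s\ge2$, with no bound imposed on $\nabla_xG$, and that each sample gradient is evaluated at no more than $n\ge2$ upper-level points. For large enough fixed problem constants, we prove that the optimal complexity is
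$$\Theta\big(\epsilon^{-1.5}\min\{T^{1/(2r)},\epsilon^{-1/(2s)}\}\big),\qquad r=\min\{n-1,s\}.$$
In the standard case $s=2$, and below the cap $\epsilon^{-1/4}$, two-point estimators such as SPIDER must pay the factor $T^{1/2}$. A three-point estimator pays $T^{1/4}$, and further points do not help. Under the original assumptions of Huo and Su, we also show that optimally tuned ALS-SPIDER has complexity $\Theta(\sqrt{T+J}\,\epsilon^{-1.5})$ for $T+J\le\epsilon^{-1/2}$.

## 1 Introduction

Hyperparameter selection, data reweighting and meta-learning are commonly posed as the problem
$$\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^q}g(x,y),\tag{1}$$
where $f=\mathbb E_\xi F(\cdot\,;\xi)$ and $g=\mathbb E_\zeta G(\cdot\,;\zeta)$. We call $x$ the upper-level (UL) variable and $y$ the lower-level (LL) variable. Under Assumption 1 below, implicit differentiation [2] gives
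$$\nabla\Phi(x)=\nabla_xf-\nabla_x\nabla_yg\;v^*(x),\qquad v^*(x):=[\nabla_y^2g]^{-1}\nabla_yf,\tag{2}$$
with all derivatives taken at $(x,y^*(x))$. A single number $B\ge1$ will bound all problem constants.

**Assumption 1.** Every $F(\cdot\,;\xi)$ is continuously differentiable. The functions $g$ and $G(\cdot\,;\zeta)$ are twice continuously differentiable and $1/B$-strongly convex in $y$. Moreover, $\Phi(0)-\inf\Phi\le B$ and $\|y^*(0)\|\le B$.

Many algorithms use (2) while tracking $y^*(x)$ and $v^*(x)$. One group, which includes SOBA [3], moves each variable once per iteration. In this group, Hu et al. [4] obtain the complexity $O(\epsilon^{-1.5})$ with the STORM estimator [5].

A second group runs inner loops. AmIGO [6] has complexity $O(\epsilon^{-2})$, and VRBO [7] reaches $O(\epsilon^{-1.5}\log\epsilon^{-1})$ with the SPIDER estimator [8]. Huo and Su [1] remove the logarithm with ALS-SPIDER and ALS-STORM, which make $T$ updates of $y$ and $J$ updates of $v$ for each update of $x$. They treat $T$ and $J$ as constants, and their stepsize conditions contain the factor $4^{-(T+J)}$. For exact derivatives, the effect of loop lengths is studied in [9].

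Known lower bounds do not say how the complexity must depend on $T$. Arjevani et al. [10] prove that $\epsilon^{-1.5}$ is optimal for single-level problems under mean-squared smoothness. When every sample is smooth, a tight finite-sum bound is proved in [11], and the rate $\epsilon^{-1.5}$ is shown to be optimal up to a logarithm in [12]. These results bound the total work and do not count repeated uses of a sample separately. The bilevel bounds in [13, 14] do not assume smooth samples.

Our starting point is a feature of the algorithms in [1]. Each LL update evaluates a batch at two consecutive iterates, but $x$ differs between these iterates only in the first update of the loop. Thus at most a fraction $1/T$ of the LL gradients compare one sample across different values of $x$. This raises the following question.

- *What is the best possible complexity when only a fraction $1/T$ of the LL gradients reuse a sample at another UL point, and do two-point estimators such as SPIDER and STORM attain it?*

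### 1.1 Main contributions

Let $s\ge2$ be the smoothness order of $\nabla_yG$ (Assumption 2); the setting of [1] has $s=2$. Let $n\ge2$ be the number of UL points at which one sample gradient may be evaluated. Put
$$\mathcal N:=\epsilon^{-1.5}\min\{T^{1/(2r)},\ \epsilon^{-1/(2s)}\},\qquad r:=\min\{n-1,s\}.\tag{3}$$

First, we prove that $\Omega(\mathcal N)$ LL gradients are necessary when $B$ is a large enough constant (Theorem 1). The bound covers all randomized algorithms with a dimension-free number of calls, even if their UL gradients, Jacobian-vector products and Hessian-vector products are exact. Our problem class omits the conditions that [1] places on $\nabla_xG$, which its algorithms and proofs never use. With those conditions, the bound still holds if Hessian-vector products far from $y^*(x)$ are counted as LL gradients.

Second, we give an algorithm with $O(\mathcal N)$ oracle calls in total (Theorem 2). It predicts the next LL gradient by polynomial interpolation and uses replays only to estimate the interpolation error. Together, the two theorems show that each additional point per sample lowers the exponent of $T$, up to exactly $s+1$ points. We are not aware of an earlier result of this kind.

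Third, we determine the dependence of ALS-SPIDER on its loop lengths (Theorem 3). Under the assumptions of [1] and for $T+J\le\epsilon^{-1/2}$, the exponential factor can be replaced by $\sqrt{T+J}$. No tuning of ALS-SPIDER or ALS-STORM does better.

Several tools are borrowed. The bounded radial map and the smooth gates adapt devices from [15, 10]. Hiding a direction as a weak bias in dense noise appears in [11, 12], and Lemma 5 uses the Gaussian conditioning argument of [16, 17]. The extrapolation nodes come from implicit gradient transport [18, 19] and its higher-order version [20]. Separate batches for the two parts of an estimator are used in [21], and randomly queried corrections in [22]. The new ingredients are a noise field that imitates the signal at any few points (Lemma 4) and the matching correction in (13).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. Tensor products of vectors are regarded as vectors. The letters $C,c$ denote positive constants that depend only on $s$ in Section 3, and only on $s$ and $B$ elsewhere.

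**Assumption 2.** For all $\xi$, both $F(\cdot\,;\xi)$ and $\nabla F(\cdot\,;\xi)$ are $B$-Lipschitz. For all $\zeta$, the map $(x,y)\mapsto\nabla_yG(x,y;\zeta)$ and its derivatives of orders $1,\dots,s-1$ are $B$-Lipschitz.

**Assumption 3.** The quantities $\nabla F$, $\nabla G$, $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are unbiased, and $\mathbb E\|\nabla_yG-\nabla_yg\|^2\le B^2$ at every point.

Let $\mathcal P_s(B)$ be the set of problems, in all dimensions, that satisfy Assumptions 1–3. Let $\mathcal P_s^+(B)$ be the subset in which every $\nabla_xG(\cdot\,;\zeta)$ is also $B$-Lipschitz, with variance at most $B^2$. Up to the values of the constants, $\mathcal P_2^+(B)$ is the class studied in [1].

**Definition 1.** A random point $\bar x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

**Definition 2.** An *algorithm* is an adaptive randomized procedure that sees the problem only through calls to
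$$\nabla_yG(x,y;\zeta),\qquad \nabla F(x,y;\xi),\qquad \nabla_x\nabla_yG(x,y;\zeta)v,\qquad \nabla_y^2G(x,y;\zeta)v.$$
The arguments $x\in\mathbb R^p$ and $y,v\in\mathbb R^q$ are arbitrary. Each call uses a new independent sample or any earlier one. The total number of calls is bounded by some number that does not depend on the problem or its dimensions.

Calls of the first kind are *LL calls*. An LL call is a *replay* if its sample appeared in an earlier LL call at a different $x$. The algorithm is *$n$-point*, $2\le n\le\infty$, if the LL calls on each sample involve at most $n$ values of $x$. It has *budget* $(N,R)$ if, on every problem of the class, it makes in expectation at most $N$ LL calls and at most $R$ replays.

We study budgets $(N,N/T)$ with $1\le T\le\infty$. Evaluating a sample at many values of $y$ and one value of $x$ involves no replay.

As in [1], we use the directions
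$$D_y=\nabla_yg,\qquad D_v=\nabla_y^2g\,v-\nabla_yf,\qquad D_x=\nabla_xf-\nabla_x\nabla_yg\,v.$$
A sample or a batch as last argument denotes the corresponding sample value or average. Let $\mathcal V=\{v:\|v\|\le B^2\}$. Given iterates $(x_k,y_k,v_k)$ with $v_k\in\mathcal V$, and estimates $D_k^x,D_k^y,D_k^v$ of the three directions there, put
$$X_k=\|D_k^x\|,\quad Y_k=\|y_k-y^*(x_k)\|,\quad V_k=\|v_k-v^*(x_k)\|,\quad U_k=\|D_k^x\|+\|D_k^y\|+\|D_k^v\|.$$
Let $E_k$ be the sum of the norms of the three estimation errors.

**Lemma 1.** *On $\mathcal P_s(B)$, the maps $y^*,v^*,\nabla\Phi$ are $C$-Lipschitz and $v^*(x)\in\mathcal V$. For $v\in\mathcal V$, the sample directions are $C$-Lipschitz and have variance at most $C$. There are symmetric matrices $M_k,M_k'$ with spectrum in $[1/B,B]$ such that*
$$\begin{aligned}\|D_k^y-M_k(y_k-y^*(x_k))\|&\le E_k,\\ \|D_k^v-M_k'(v_k-v^*(x_k))\|&\le E_k+CY_k,\\ \|D_k^x-\nabla\Phi(x_k)\|&\le E_k+C(Y_k+V_k).\end{aligned}\tag{4}$$
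*Consequently,*
$$U_k\le C(X_k+Y_k+V_k+E_k),\qquad\|\nabla\Phi(x_k)\|\le C(U_k+E_k).\tag{5}$$

*Proof.* The implicit function theorem shows that $y^*$ is $B^2$-Lipschitz. All factors in (2) are then bounded and Lipschitz in $x$, and $\|v^*\|\le B^2$. The claims on the sample directions follow from Assumptions 2 and 3.

Take for $M_k$ the average of $\nabla_y^2g(x_k,\cdot)$ over the segment from $y^*(x_k)$ to $y_k$, and take $M_k'=\nabla_y^2g(x_k,y^*(x_k))$. Comparing each direction with its value at $(x_k,y^*(x_k),v^*(x_k))$ gives (4). The first two lines of (4) give $Y_k+V_k\le C(U_k+E_k)$, and (5) follows. ∎

## 3 An interpolation-based lower bound

The hard problem contains $m$ hidden vectors, and a stationary point must be correlated with all of them. The LL solution displays one hidden vector at a time, with amplitude $\delta$, and switches between them over a UL distance of order $\lambda$.

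Two kinds of noise cover this signal. A slowly varying field can imitate it at any $l\le s+1$ UL points, at a cost that grows with $l$. A rapidly varying field can imitate it everywhere, but Assumption 2 limits its amplitude to order $\lambda^s$.

### 3.1 The proposed hard problem

Fix $\delta,\lambda>0$ with $\delta\le\lambda^s\le1$, and put $m=\lceil1/(\delta\lambda)\rceil$. The variables are $x=(t,z_1,\dots,z_m)$ and $y$, where $t\in\mathbb R^m$ and $z_j,y\in\mathbb R^d$. The hidden vectors $\theta_1,\dots,\theta_m\in\mathbb R^d$ are called *admissible* if their norms lie in $[0.9,1.1]$.

Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. Put $\bar\psi=1-\psi$ and $\Psi(a)=\psi(8a-1)$. Fix a smooth $\varrho$ with $\varrho(a)=a$ on $[-3,3]$, with $0\le\varrho'\le1$, and with $\varrho'=0$ outside $[-4,4]$. Thus $|\varrho|\le4$. On vectors, $\varrho$ acts coordinatewise. For a scalar or vector $z$, put $h(z)=\sqrt{1+\|z\|^2}$ and $u(z)=\nabla h(z)=z/h(z)$.

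Define the *gates*
$$\chi_j(t)=\bar\psi(t_j-1)\,\bar\psi\Big(\sum_{i<j}\bar\psi(t_i-2)^2\Big),\qquad j=1,\dots,m,\tag{6}$$
and the feature maps
$$\phi_0(\vartheta)=\bigotimes_{i=1}^m(\cos\vartheta_i,\sin\vartheta_i),\qquad\phi_1=(1,\phi_0),\qquad\phi(t)=\phi_1(\varrho(t)/8)^{\otimes s}.\tag{7}$$

A sample is a matrix $\zeta=[\omega_1,\dots,\omega_m,W]$ with $d$ rows, where $W$ has one column for each coordinate of $\phi$. Its entries are drawn independently from $N(0,1/d)$, and the matrix is replaced by zero if its norm exceeds $2$. Hence $\mathbb E\zeta=0$. The LL function is
$$G(x,y;\zeta)=\tfrac12\|y\|^2-\langle y,\hat y(t;\zeta)\rangle,\qquad \hat y(t;\zeta)=\sum_j\chi_j(t/\lambda)(\delta\theta_j+\lambda^s\omega_j)+W\phi(t).\tag{8}$$

The UL function is deterministic. With $a_j(x)=\langle\theta_j,u(z_j)\rangle$ and an absolute constant $A$ chosen in Lemma 3, set
$$\begin{aligned}H(x)&=\sum_j\Big[h(z_j)+A\,h(t_j)-A\,\Psi(a_j(x))\big(2\varrho(t_j)+9\big)\Big],\\ f(x,y)&=\delta\lambda H(x/\lambda)-40\lambda^2\sum_j\chi_j(t/\lambda)\,\langle u(y/\lambda),u(z_j/\lambda)\rangle.\end{aligned}\tag{9}$$

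### 3.2 Theoretical Analysis

#### 3.2.1 Fundamental Lemmas

We first check that the constants of this problem do not depend on $\delta$, $\lambda$ or $d$.

**Lemma 2.** *At each $t$, all gates but at most one vanish together with all their derivatives. The derivatives of $\chi_j$ and $\phi$ of orders $0,\dots,s$ are bounded by $C$. For admissible $\theta$, problem (8)–(9) belongs to $\mathcal P_s(C)$.*

*Proof.* If $\chi_j(t)\ne0$, then $t_j<2$ and $t_i>2$ for all $i<j$. This determines $j$. In every other gate, one of the two factors has argument at least $1$, where $\bar\psi$ vanishes to all orders.

Let $\Sigma(t)=\sum_{i<j}\bar\psi(t_i-2)^2$. Its derivatives of order at least two are diagonal and bounded, and $\|\nabla\Sigma\|^2\le C\Sigma$. Only the region $\Sigma<1$ matters in (6), so the derivatives of $\chi_j$ are bounded.

For independent random signs $\varepsilon_i$ and any $w\in\mathbb R^m$,
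$$\langle\phi_0(\vartheta+aw),\phi_0(\vartheta+a'w)\rangle=\prod_i\cos((a-a')w_i)=\mathbb E\cos\Big((a-a')\sum_i\varepsilon_iw_i\Big).$$
Differentiate $k$ times in each of $a$ and $a'$ at zero. By Khintchine's inequality,
$$\|D^k\phi_0(\vartheta)[w,\dots,w]\|^2=\mathbb E\Big(\sum_i\varepsilon_iw_i\Big)^{2k}\le C\|w\|^{2k}.$$
Polarization and the chain and product rules give the bounds on $\phi$.

It follows that $\|D^k\hat y\|\le C(\delta+\lambda^s)\lambda^{-k}+C\le C$ for $0\le k\le s$. Since $\nabla_yG=y-\hat y$, all conditions on $G$ hold. Also
$$y^*(x)=\delta\sum_j\chi_j(t/\lambda)\theta_j,\qquad\|y^*(x)\|\le1.1.\tag{10}$$

The $m$ summands of $H$ depend on disjoint blocks of variables. Each has bounded gradient and Hessian, is at least $-C$, and equals $1+A$ at the origin. Since $\delta\le\lambda$ and $m\le2/(\delta\lambda)$, we get
$$\|\nabla f\|\le C(\delta\sqrt m+\lambda)\le C,\qquad \|\nabla^2f\|\le C(\delta/\lambda+1)\le C,\qquad \Phi(0)-\inf\Phi\le C(\delta\lambda m+1)\le C.\qquad∎$$

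The next lemma shows that an algorithm must learn something about every hidden vector.

**Lemma 3.** *Let $A$ be a large enough absolute constant and let $\theta$ be admissible. If $\|\nabla\Phi(x)\|\le\delta/2$, then $a_j(x/\lambda)>1/8$ for all $j$.*

*Proof.* By (9) and (10), $\Phi(\lambda x)=\delta\lambda\tilde H(x)$, where
$$\tilde H=H-40\sum_j\tilde\chi_j(t)\,a_j,\qquad\tilde\chi_j=\frac{\chi_j^2}{\sqrt{1+(\delta/\lambda)^2\|\theta_j\|^2\chi_j^2}}.$$
So it suffices to show that $\|\nabla\tilde H(x)\|\le1/2$ implies $a_j=a_j(x)>1/8$ for all $j$.

Fix $j$ and write $u=u(z_j)$ and $h=h(z_j)$. Put
$$\alpha_j=A\Psi'(a_j)(2\varrho(t_j)+9)+40\tilde\chi_j(t),\qquad b=\alpha_j\theta_j,\qquad\kappa=1+\langle u,b\rangle/h.$$
Both terms of $\alpha_j$ are nonnegative. We have
$$\nabla_{z_j}\tilde H=u-(I-uu^\top)b/h=\kappa u-b/h.$$
Since $\|u\|^2=1-h^{-2}$, the inner product of this vector with $u$ is $1-\kappa/h^2$. Hence $h^2/2\le\kappa\le3h^2/2$ and $\|b\|\le h(\kappa+1/2)\le2h^3$.

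If $\alpha_j\ge20$, then $\|b\|\ge18$, so $h\ge2$ and $\kappa\ge2$. In that case
$$a_j=\|\theta_j\|\frac{\langle u,b\rangle}{\|b\|}\ge0.9\,\frac{\kappa-1}{\kappa+1/2}>\frac14.$$
We have shown that
$$\alpha_j\ge20\quad\Longrightarrow\quad\Psi(a_j)=1.\tag{11}$$
The derivative $\Psi'$ is bounded away from zero where $\Psi\in[1/4,3/4]$, and $2\varrho+9\ge1$. For large $A$, (11) therefore rules out $\Psi(a_j)\in[1/4,3/4]$.

Next,
$$\partial_{t_j}\tilde H=A\big[u(t_j)-2\Psi(a_j)\varrho'(t_j)\big]+O(1),$$
where the last term is bounded independently of $A$ by Lemma 2. The bracket exceeds $1/5$ if $\Psi(a_j)<1/4$ and $t_j\ge1$. It is below $-1/2$ if $\Psi(a_j)>3/4$ and $t_j\le3$. For large $A$, every index thus satisfies either $\Psi(a_j)<1/4$ and $t_j<1$, or $\Psi(a_j)>3/4$ and $t_j>3$.

Suppose the first alternative occurs, and let $j$ be the smallest such index. Then $\chi_j(t)=1$, so $\tilde\chi_j(t)\ge1/2$ and $\alpha_j\ge20$. This contradicts (11). Hence $\Psi(a_j)>3/4$, and so $a_j>1/8$, for all $j$. ∎

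The following lemma is the source of the dependence on $n$. Its constant depends neither on $m$ nor on the distances between the points.

**Lemma 4.** *Let $1\le l\le s+1$. For every $j$ and all $t^1,\dots,t^l\in\mathbb R^m$, there is a vector $b$ with*
$$\langle b,\phi(t^i)\rangle=\chi_j(t^i/\lambda)\quad(i=1,\dots,l),\qquad\|b\|\le C\lambda^{-(l-1)}.$$

*Proof.* We prove the following claim by induction on $l$. Let $\chi$ be a smooth real function on the cube $[-1/2,1/2]^m$ whose derivatives of orders $0,\dots,l-1$ are bounded by $\Lambda$. For any points $\vartheta^1,\dots,\vartheta^l$ of the cube, there is $b$ with $\|b\|\le C\Lambda$ and $\langle b,\phi_1(\vartheta^i)^{\otimes(l-1)}\rangle=\chi(\vartheta^i)$ for all $i$.

For $l=1$, take $b=\chi(\vartheta^1)$. For $l>1$, write $\Delta=\vartheta-\vartheta^l\in[-1,1]^m$ and
$$\mathcal K(\vartheta)=\langle\phi_0(\vartheta^l),\phi_0(\vartheta)\rangle=\prod_i\cos\Delta_i.$$
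For a unit vector $w$, the vector $D\phi_0(\vartheta^l)w$ has norm one, and
$$\langle D\phi_0(\vartheta^l)w,\phi_0(\vartheta)\rangle=\mathcal K(\vartheta)\langle w,\tan\Delta\rangle,$$
with the tangent taken coordinatewise. Thus $1-\mathcal K$ and $\mathcal K\langle w,\tan\Delta\rangle$ are linear forms in $\phi_1(\vartheta)$ of norm at most $\sqrt2$. Both vanish at $\vartheta^l$.

We can write $\chi(\vartheta)-\chi(\vartheta^l)=\langle\tan\Delta,\Xi(\vartheta)\rangle$ with
$$\Xi(\vartheta)=\operatorname{diag}(\Delta_i\cot\Delta_i)\int_0^1\nabla\chi(\vartheta^l+\sigma\Delta)\,d\sigma.$$
The function $a\cot a$ is smooth on $[-1,1]$, so the diagonal factor has derivatives bounded independently of $m$. The derivatives of $\Xi$ of orders $0,\dots,l-2$ are therefore bounded by $C\Lambda$.

Let $\{w_\nu\}$ be an orthonormal basis of the span of the vectors $\tan(\vartheta^i-\vartheta^l)$. It has fewer than $l$ elements. At each of the $l$ points,
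$$\chi(\vartheta)=\chi(\vartheta^l)+\big[1-\mathcal K\big]\big(\chi(\vartheta)-\chi(\vartheta^l)\big)+\sum_\nu\big[\mathcal K\langle w_\nu,\tan\Delta\rangle\big]\langle w_\nu,\Xi(\vartheta)\rangle.\tag{12}$$
By induction, replace the factor after each square bracket by a form in $\phi_1^{\otimes(l-2)}$, of norm at most $C\Lambda$, that agrees with it at $\vartheta^1,\dots,\vartheta^{l-1}$. Identity (12) remains true at these points. It also remains true at $\vartheta^l$, where the brackets vanish. Norms multiply under tensor products, and the first coordinate of $\phi_1$ is $1$. So the right side is now a form in $\phi_1^{\otimes(l-1)}$ of norm at most $C\Lambda$. This proves the claim.

The value $\chi_j(t/\lambda)$ depends only on the projection of $t$ onto $[\lambda,3\lambda]^m$. Since $\lambda\le1$, it equals $\chi_j(\varrho(t)/\lambda)$. Apply the claim to $\chi(\vartheta)=\chi_j(8\vartheta/\lambda)$ and $\vartheta^i=\varrho(t^i)/8$, with $\Lambda=C\lambda^{-(l-1)}$. Finally, $\phi_1^{\otimes(l-1)}$ is a subvector of $\phi_1^{\otimes s}$. ∎

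The last lemma turns adaptive learning into a statement about linear spans. Write $\mathbf e_j$ for the standard basis vectors.

**Lemma 5.** *Fix $M$ and $Q$, and let $Z\in\mathbb R^{d\times M}$ have independent $N(0,1/d)$ entries. An adaptive randomized procedure makes at most $Q$ queries. A column query $\mathbf c$ returns $Z\mathbf c$, and a row query $\mathbf r$, with $\|\mathbf r\|\le1$, returns $Z^\top\mathbf r$. With probability tending to one as $d\to\infty$, uniformly over procedures, every row query satisfies*
$$|\mathbf r^\top Z\mathbf e_j|\le\|P\mathbf e_j\|+1/16\qquad\text{for all }j,$$
*where $P$ is the orthogonal projector onto the span of the earlier column queries.*

*Proof.* Fix $j$ and the position of a row query. Condition on the procedure's randomness and on all earlier answers. Let $P'$ project onto the span of the earlier row queries.

After a linear measurement of an isotropic Gaussian vector, the component orthogonal to the measurement is still isotropic Gaussian. By induction over the queries, $Z-(I-P')Z(I-P)$ is known, and $(I-P')Z(I-P)$ is distributed as if $P$ and $P'$ had been fixed in advance. Hence $Z\mathbf e_j=\mathbf m+\mathbf g$, where $\mathbf m$ is known and
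$$\mathbf g\sim N\big(0,(1-\|P\mathbf e_j\|^2)(I-P')/d\big).$$

Since $P'$ has rank at most $Q$, Chebyshev's inequality gives
$$\|\mathbf g\|^2=1-\|P\mathbf e_j\|^2+o(1),\qquad\langle\mathbf r,\mathbf g\rangle=o(1),\qquad\langle\mathbf m,\mathbf g\rangle=o(1)\|\mathbf m\|,$$
where each $o(1)$ tends to zero in probability, uniformly over procedures. Unconditionally, $\|Z\mathbf e_j\|^2=1+o(1)$, so $\|\mathbf m\|\le2+o(1)$. Expanding $\|\mathbf m+\mathbf g\|^2$ gives $\|\mathbf m\|^2=\|P\mathbf e_j\|^2+o(1)$. Therefore $|\mathbf r^\top Z\mathbf e_j|\le\|P\mathbf e_j\|+o(1)$. A union bound over the $MQ$ choices completes the proof. ∎

#### 3.2.2 Complexity Analysis

**Theorem 1.** *For each integer $s\ge2$ there are $B_0,c>0$ such that the following holds for $B\ge B_0$, $0<\epsilon\le1/16$, $2\le n\le\infty$ and $1\le T\le\infty$.*

*(a) Suppose an $n$-point algorithm with budget $(N,N/T)$ finds an $\epsilon$-stationary point of every problem in $\mathcal P_s(B)$. Then $N\ge c\,\mathcal N$, with $\mathcal N$ as in (3). This remains true if the other three oracles can also return their exact population values.*

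*(b) Fix $\rho\ge0$. With the sampled oracles, the same bound holds on $\mathcal P_s^+(B)$ if Hessian-vector calls at points with $\|y-y^*(x)\|>\rho$ are counted as LL calls. Here $B_0$ also depends on $\rho$.*

*Proof.* (a) Use problem (8)–(9) with
$$\delta=4\sqrt\epsilon,\qquad\lambda=\max\{T^{-1/(2r)},\delta^{1/s}\}.$$
Let $Q_0$ bound the total number of calls. Let $Z=[\theta_1,\dots,\theta_m,\zeta_1,\dots,\zeta_{Q_0}]$ have independent $N(0,1/d)$ entries, with the samples numbered in order of first use. For now, run the algorithm without truncating the samples, and stop it after at most $Q_0$ calls.

*Simulation by queries to $Z$.* At each call, and at the output point, make the $m$ row queries $u(z_j/\lambda)$. They reveal all the numbers $a_j(x/\lambda)$. Whenever $a_j(x/\lambda)>1/8$, also make the column query $\mathbf e_j$, which reveals $\theta_j$. These answers determine $\nabla f(x,y)$, because $\Psi$ and $\Psi'$ vanish on $(-\infty,1/8]$.

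The Jacobian-vector product is $-\nabla_x\langle v,\hat y(t;\zeta)\rangle$. One row query in the direction of $v$ determines it and its population value. The Hessian-vector product is $v$.

An LL call on sample $\zeta$ requires one column query $\mathbf c$, with $Z\mathbf c=\hat y(t;\zeta)$. Its coordinate on $\theta_j$ is $\delta\chi_j(t/\lambda)$. On the columns of $\zeta$, its coordinates are $\lambda^s\chi_j(t/\lambda)$ for $\omega_j$ and $\phi(t)$ for $W$. All its other coordinates are zero.

*Choice of one outcome.* Neither the number of queries nor the number of columns of $Z$ depends on $d$. Let $\mathcal G$ be the event that the conclusion of Lemma 5 holds and that all singular values of $Z$ lie in $[0.9,1.1]$. Since $Z^\top Z\to I$ in probability, $\mathbb P(\mathcal G)\ge3/4$ for large $d$. By averaging, we can fix an admissible $\theta$ with $\mathbb P(\mathcal G\mid\theta)\ge3/4$. No truncation occurs on $\mathcal G$, so there the run coincides with the run on the true problem, which lies in $\mathcal P_s(B)$ by Lemma 2.

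Let $N'$ and $R'$ be the numbers of LL calls and replays in the true run. Since $\lambda^{-2r}\le T$, we have $\mathbb E[N'+\lambda^{-2r}R']\le2N$. By Markov's inequality, each of the conditions
$$N'+\lambda^{-2r}R'\le8N,\qquad\|\nabla\Phi(\bar x)\|\le\delta/2$$
fails with probability at most $1/4$. Fix an outcome in $\mathcal G$ that satisfies both.

By Lemma 3, for each $j$ there is a first row query $u(z_j/\lambda)$ with $a_j(x/\lambda)>1/8$. Let $P_j$ project onto the span of the column queries made before it. These are queries from LL calls and vectors $\mathbf e_i$ with $i\ne j$, $i\le m$. Lemma 5 gives $\|P_j\mathbf e_j\|\ge1/16$.

*A vector orthogonal to these queries.* We construct $b_j$, supported on the sample columns, such that $\mathbf e_j-b_j$ is orthogonal to the query of every LL call in the run. Consider one sample, and let $l$ be the number of UL points in its LL calls.

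- If gate $j$ vanishes at all these points, set $b_j$ to zero on this sample.
- Otherwise, if $l\le s+1$, put $\delta b$ on the columns of $W$, with $b$ from Lemma 4.
- Otherwise, put $\delta\lambda^{-s}$ on the column $\omega_j$.

In each case $\langle\mathbf c,b_j\rangle=\delta\chi_j(t/\lambda)=\langle\mathbf c,\mathbf e_j\rangle$ for all LL calls on the sample. Hence $P_j\mathbf e_j=P_jb_j$, and so $\|b_j\|\ge1/16$.

*Counting.* A sample contributes at most $C\delta^2$ to $\|b_j\|^2$ if $l=1$. It contributes at most $C\delta^2\lambda^{-2r}$ if $l\ge2$, because $\min\{l-1,s\}\le r$. By Lemma 2 it contributes for at most $l$ indices $j$. If $l\ge2$, it accounts for at least $l-1\ge l/2$ replays. Therefore
$$\frac m{256}\le\sum_j\|b_j\|^2\le C\delta^2\big(N'+\lambda^{-2r}R'\big)\le C\delta^2N.$$
Since $m\ge1/(\delta\lambda)$, we obtain $N\ge c\,\delta^{-3}\lambda^{-1}$, which is the claim.

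(b) In (8), replace $\langle y,\hat y\rangle$ by $\langle\pi(y),\hat y\rangle$, where $\pi(y)=\bar\psi(\|y\|^2/\rho_1^2-1)\,y$ and $\rho_1\ge\rho+2$. We have $\|D^k\pi\|\le C\rho_1^{1-k}$ for $0\le k\le s+1$. For a large enough constant $\rho_1$, every sample is $1/2$-strongly convex in $y$, and $\nabla_xG$ is bounded and Lipschitz. The problem thus lies in $\mathcal P_s^+(B_0)$. Since $\pi(y)=y$ for $\|y\|\le\rho_1$, neither $y^*$ nor $\Phi$ changes.

An LL call still needs only the column query for $\hat y(t;\zeta)$. A Jacobian-vector call needs one row query, in the direction $D\pi(y)v$. By (10), a Hessian-vector call with $\|y-y^*(x)\|\le\rho$ returns $v$. Any other Hessian-vector call is determined by the column query for $\hat y(t;\zeta)$, and it is counted as an LL call. The proof of (a) now applies. ∎

Theorem 1 shows that keeping the complexity $O(\epsilon^{-1.5})$ on $\mathcal P_s(B)$ requires a constant fraction of the LL budget to be spent on replays. Variance reduction at a fixed $x$ cannot replace them. Indeed, in (8) one LL call already reveals the entire function $G(x,\cdot\,;\zeta)$.

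## 4 A multi-point variance-reduced algorithm

SPIDER uses replays to estimate a first difference of the LL gradient. We use them to estimate an interpolation error of order $r$, which is smaller for $r\ge2$ and so needs fewer samples.

### 4.1 The proposed algorithm

Let $0<\eta\le1$ be the UL step length, and put
$$\lambda=\max\{T^{-1/(2r)},\eta^{1/s}\},\qquad\tau=\eta/\lambda\le1,\qquad S=\lceil\tau/\eta^2\rceil,\qquad S'=S/T.$$
If $\lambda=T^{-1/(2r)}$, we are in the *corrected regime* and set $o=r$. Otherwise we are in the *uncorrected regime* and set $o=s$.

Write $w_k=(x_k,y_k)$. For $o\ge2$, define nodes and Lagrange weights by
$$w_k^i=w_{k-1}+\frac i\tau(w_k-w_{k-1}),\qquad\ell_i=\prod_{0\le j<o,\ j\ne i}\frac{\tau-j}{i-j},\qquad0\le i<o.$$
For $o=1$, use the nodes $w_k^0=w_{k-1}$ and $w_k^1=w_k$, with $\ell_0=1-\tau$ and $\ell_1=\tau$. In both cases $0\le\ell_0\le1-\tau$, and $|\ell_i|\le C\tau$ for $i\ge1$. The estimator is
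$$D_k^y=\ell_0D_{k-1}^y+\sum_{i\ge1}\ell_i\,D_y(w_k^i;\mathcal S_k^i)+\hat\Gamma_k,\tag{13}$$
where the $\mathcal S_k^i$ are independent fresh batches of size $S$.

In the uncorrected regime, $\hat\Gamma_k=0$. In the corrected regime, $\hat\Gamma_k$ estimates the mean of
$$\Gamma_k(\zeta)=D_y(w_k;\zeta)-\sum_{i\ge0}\ell_i\,D_y(w_k^i;\zeta).$$
If $S'\ge1$, it is the average of $\Gamma_k$ over $\lceil S'\rceil$ fresh samples. If $S'<1$, it equals $\Gamma_k(\zeta)/S'$ for one fresh sample with probability $S'$, and zero otherwise. Only $\hat\Gamma_k$ uses replays.

For example, $o=2$ gives the three-point correction
$$\Gamma_k(\zeta)=D_y(w_k;\zeta)-(1-\tau)D_y(w_{k-1};\zeta)-\tau D_y(w_k^1;\zeta).$$

Let $\operatorname{dir}(z)=z/\|z\|$, with $\operatorname{dir}(0)=0$. Let $C_0$ be a Lipschitz constant of $y^*$ and $v^*$ from Lemma 1, and put $\gamma=B^2(C_0+1)$.

**Algorithm 1** (multi-point variance reduction for problem (1))

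1. Set $K=\lceil\eta^{-2}\rceil$ and $(x_0,y_0,v_0)=0$. Compute $D_0^x,D_0^y,D_0^v$ from $K$ samples each.
2. For $k=0,\dots,K-1$:
   - Set $x_{k+1}=x_k-\eta\operatorname{dir}(D_k^x)$ and $y_{k+1}=y_k-\gamma\eta\operatorname{dir}(D_k^y)$.
   - Set $v_{k+1}=\operatorname{proj}_{\mathcal V}\big(v_k-\gamma\eta\operatorname{dir}(D_k^v)\big)$.
   - Compute $D_{k+1}^y$ by (13).
   - Compute $D_{k+1}^x,D_{k+1}^v$ by the corrected form of (13) for $D_x,D_v$ along $(x_k,y_k,v_k)$, with $o=1$, $\tau=\eta$ and $S=S'=\lceil1/\eta\rceil$.
3. Let $\bar U=K^{-1}\sum_{k<K}U_k$. Return $\bar x=x_k$, with $k$ uniform on $\{k<K:U_k\le2\bar U\}$.

### 4.2 Convergence and Complexity Analysis

**Lemma 6.** *On $\mathcal P_s(B)$, Algorithm 1 satisfies $\mathbb EE_k^2\le C\eta^2$ for all $k$.*

*Proof.* Every step has length at most $C\eta$. We first show that
$$\|\Gamma_k(\zeta)\|\le C\tau\lambda^o.\tag{14}$$
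For $o=1$, this follows from Lipschitz continuity and $\eta=\tau\lambda$. For $o\ge2$, consider the function
$$\sigma\mapsto D_y\big(w_{k-1}+\sigma(w_k-w_{k-1})/\tau;\zeta\big).$$
Its derivative of order $o-1$ is $C\lambda^o$-Lipschitz, by Assumption 2. The vector $\Gamma_k(\zeta)$ is its interpolation error at $\sigma=\tau$ for the nodes $0,\dots,o-1$. The standard remainder bound gives $\|\Gamma_k(\zeta)\|\le C\lambda^o\prod_{i<o}|\tau-i|$, which implies (14).

Let $e_k=D_k^y-D_y(w_k)$. From (13),
$$e_k=\ell_0e_{k-1}+\sum_{i\ge1}\ell_i\big(D_y(w_k^i;\mathcal S_k^i)-D_y(w_k^i)\big)+\big(\hat\Gamma_k-\mathbb E_\zeta\Gamma_k(\zeta)\big).$$
The nodes are fixed before the new samples are drawn. The middle term is therefore conditionally centered, with variance at most $C\tau^2/S\le C\tau\eta^2$.

In the corrected regime, the last term is also conditionally centered. By (14) its variance is at most $C\tau^2\lambda^{2r}/S'=C\tau^2/S$. Thus
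$$\mathbb E\|e_k\|^2\le(1-\tau)\mathbb E\|e_{k-1}\|^2+C\tau\eta^2.$$
Since $\mathbb E\|e_0\|^2\le C\eta^2$, we get $\mathbb E\|e_k\|^2\le C\eta^2$.

In the uncorrected regime, the same argument bounds the part of $e_k$ produced by $e_0$ and the middle terms. By (14), the last terms contribute at most $\sum_{i\ge0}(1-\tau)^i\,C\tau\lambda^s=C\eta$ in norm.

The estimates of $D_x$ and $D_v$ are the case $o=\lambda=T=1$ of this argument, by Lemma 1. ∎

**Theorem 2.** *Let $s\ge2$, $2\le n\le\infty$, $1\le T\le\infty$ and $0<\epsilon\le1$. With $\eta=c\sqrt\epsilon$, Algorithm 1 finds an $\epsilon$-stationary point of every problem in $\mathcal P_s(B)$. It is an $n$-point algorithm with budget $(N,N/T)$, where $N\le C\mathcal N$. It makes at most $C\epsilon^{-1.5}$ calls to the other three oracles.*

*Proof.* Let $M$ be symmetric with spectrum in $[1/B,B]$, and let $z\ne0$. Then $\langle\operatorname{dir}(Mz),z\rangle\ge B^{-2}\|z\|$. Also, $\|\operatorname{dir}(D)-\operatorname{dir}(Mz)\|\le2\|D-Mz\|/\|Mz\|$ for every $D$. Hence, for all $z$ and $D$,
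$$\langle\operatorname{dir}(D),z\rangle\ge B^{-2}\|z\|-2B\|D-Mz\|.\tag{15}$$

The targets $y^*(x_k)$ and $v^*(x_k)$ move by at most $C_0\eta$ per iteration. The projection does not increase the distance to $v^*(x_{k+1})$. Expanding the squares and using (4), (15) and the choice of $\gamma$, we obtain
$$\begin{aligned}Y_{k+1}^2&\le Y_k^2-2\eta Y_k+C\eta(E_k+\eta),\\ V_{k+1}^2&\le V_k^2-2\eta V_k+C\eta(E_k+Y_k+\eta).\end{aligned}$$
Smoothness of $\Phi$ and (4) give
$$\Phi(x_{k+1})\le\Phi(x_k)-\eta X_k+C\eta(E_k+Y_k+V_k+\eta).$$

Sum these three inequalities over $k<K$, one after another, and divide by $K\eta\ge1/\eta$. With $\bar E=K^{-1}\sum_{k<K}E_k$, the averages of $Y_k$, $V_k$ and $X_k$ are at most $C(\eta+\bar E)$ on every sample path. By (5), $\bar U\le C(\eta+\bar E)$.

At least $K/2$ indices satisfy $U_k\le2\bar U$. By (5), Jensen's inequality and Lemma 6,
$$\mathbb E\|\nabla\Phi(\bar x)\|^2\le C\,\mathbb E\bar U^2+\frac CK\sum_{k<K}\mathbb EE_k^2\le C\eta^2.$$
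This is at most $\epsilon$ for small $c$.

A correction sample is evaluated at no more than $r+1\le n$ points, and every other LL sample at one point. The expected number of correction samples per iteration is at most $2S/T$. So the expected numbers of LL calls and replays are at most $CKS$ and $CKS/T$. Finally, $KS\le C\eta^{-3}/\lambda\le C\mathcal N$. The other oracles receive at most $CK/\eta$ calls. ∎

**Corollary 1.** *For fixed $s\ge2$ and $B\ge B_0$, and for $\epsilon\le1/16$, the smallest $N$ for which an $n$-point algorithm with budget $(N,N/T)$ finds $\epsilon$-stationary points on $\mathcal P_s(B)$ is $\Theta(\mathcal N)$, uniformly in $n$ and $T$.*

*Proof.* Combine Theorem 1(a) and Theorem 2. ∎

For instance, let $s=2$ and $T=\epsilon^{-1/2}$. The best two-point algorithm then needs $\Theta(\epsilon^{-7/4})$ LL gradients, which is no better than using no replays. With three points, $\Theta(\epsilon^{-13/8})$ are necessary and sufficient.

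**Remark 1.** Algorithm 1 moves $y$ once per iteration, but it can be given an inner loop. Split the $y$-step into $T'$ normalized steps of length $\gamma\eta/T'$. After each one, correct a temporary copy of $D_k^y$ by a one-sample gradient difference at the fixed point $x_k$. The copy stays within $B\gamma\eta$ of $D_k^y$, so averaging (15) over the inner steps leaves the proof intact. This adds $2KT'$ LL calls and no replays.

Taking $T=1$ and $T'\le\epsilon^{-1/2}$ gives a long inner loop with complexity $O(\epsilon^{-1.5})$, but with very unequal batches. The factor in (3) is thus caused by the small share of replays, which the equal batches of [1] enforce.

## 5 ALS-SPIDER with long inner loops

We recall the algorithms of [1]. An outer iteration first sets $x\leftarrow x-\alpha D^x$. It then makes $T$ steps $y\leftarrow y-\beta_yD^y$, followed by $J$ steps $v\leftarrow\operatorname{proj}_{\mathcal V}(v-\beta_vD^v)$.

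The estimate $D^y$ is corrected after each $y$-step, and $D^x,D^v$ are corrected after each $v$-step. A correction draws a fresh batch of size $S_2$. It adds the difference of the batch averages at the current point and at the point to which the estimate previously referred.

ALS-SPIDER recomputes all estimates from $S_1$ fresh samples every $q_1$ outer iterations, starting with the first. ALS-STORM does so only once, and adds momentum using the same oracle calls. Both run for $K$ iterations and return a uniformly chosen iterate. We start them at zero.

### 5.1 Convergence and Complexity Analysis

**Theorem 3.** *Let $B$ be a large enough constant, let $\epsilon\le1/16$, and let $T,J$ be positive integers with $T+J\le\epsilon^{-1/2}$.*

*(a) Suppose ALS-SPIDER or ALS-STORM, with any parameters depending only on $B,\epsilon,T,J$, finds $\epsilon$-stationary points on $\mathcal P_2^+(B)$. Then it makes at least $c\sqrt{T+J}\,\epsilon^{-1.5}$ oracle calls.*

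*(b) There are $\nu,\beta\in(0,1]$, depending only on $B$, such that ALS-SPIDER with*
$$\alpha=\nu\beta,\quad\beta_y=\frac\beta T,\quad\beta_v=\frac\beta J,\quad K=S_1=\Big\lceil\frac C\epsilon\Big\rceil,\quad S_2=q_1=\Big\lceil\sqrt{\frac{S_1}{T+J}}\Big\rceil$$
*finds $\epsilon$-stationary points on $\mathcal P_2(B)$ with $O(\sqrt{T+J}\,\epsilon^{-1.5})$ oracle calls.*

*Proof.* (a) Let $N\ge2KS_2(T+J)$ be the total number of calls. Both algorithms evaluate each sample at no more than two UL points, and $x$ changes only in the first correction of each inner loop. Even if all Hessian-vector calls are counted as LL calls, there are at most $2KS_2\le N/(T+J)$ replays. Apply Theorem 1(b) with $s=n=2$, $\rho=0$, and $T+J$ in place of $T$.

(b) The constants $C$ in (16) and before it do not depend on $\nu$ or $\beta$. Let $L_k$ be the total length of all steps in outer iteration $k$. By Lemma 1, each estimate stays within $CL_k$ of its value at the start of that iteration. Thus $L_k\le\beta(U_k+CL_k)$, and so $L_k\le2\beta U_k$ for small $\beta$.

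Put $\Sigma_k=X_k^2+Y_k^2+V_k^2+E_k^2$. Every $y$-step starts at $y_k+O(\beta U_k)$ and uses the direction $D_k^y+O(\beta U_k)$. Expand the squared distance to $y^*(x_k)$ at each step, and sum over the $T$ steps. By (5),
$$\|y_{k+1}-y^*(x_k)\|^2\le Y_k^2-2\beta\langle D_k^y,y_k-y^*(x_k)\rangle+C\beta^2\Sigma_k.$$
The same argument applies to $v$, since the projection does not increase the distance to $v^*(x_k)$. Both targets move by at most $C\nu\beta X_k$. Using (4), we get
$$\begin{aligned}Y_{k+1}^2&\le(1-2\beta/B)Y_k^2+C\beta Y_k(E_k+\nu X_k)+C\beta^2\Sigma_k,\\ V_{k+1}^2&\le(1-2\beta/B)V_k^2+C\beta V_k(E_k+Y_k+\nu X_k)+C\beta^2\Sigma_k,\\ \Phi(x_{k+1})&\le\Phi(x_k)-\alpha X_k^2+C\alpha X_k(E_k+Y_k+V_k)+C\alpha^2X_k^2.\end{aligned}$$

Write $[X]=\sum_{k<K}\mathbb EX_k^2$, and similarly for $Y,V,E$. Let $\Sigma=[X]+[Y]+[V]+[E]$, which is finite by induction on $k$.

Between restarts, each estimation error is a martingale whose initial variance is at most $C/S_1$. Its increments in iteration $k$ have total variance at most $C\,\mathbb EL_k^2/S_2$. They affect at most $q_1=S_2$ later iterations. This gives the last inequality below. The first two follow by summing the three recursions and applying Young's inequality:
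$$\begin{aligned}[Y]+[V]&\le C\big(1/\beta+[E]+\nu^2[X]+\beta\Sigma\big),\\ [X]&\le C\big(1/\alpha+[E]+[Y]+[V]+\beta\Sigma\big),\\ [E]&\le CK/S_1+C\beta^2\Sigma.\end{aligned}\tag{16}$$

Choose $\nu$ small enough to absorb $\nu^2[X]$, and then $\beta$ small enough to absorb the multiples of $\Sigma$. We obtain $\Sigma\le C(1+K/S_1)$. By (5),
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x_k)\|^2\le C\Big(\frac1K+\frac1{S_1}\Big),$$
with $C$ independent of $T$ and $J$. The stated parameters make this at most $\epsilon$. The number of calls is
$$O\big((K/q_1+1)S_1+KS_2(T+J)\big)=O\big(\sqrt{T+J}\,\epsilon^{-1.5}\big).\qquad∎$$

Theorem 3 shows that the exponential dependence on the loop lengths in [1] can be removed for ALS-SPIDER. It also shows that the restriction to constant loop lengths is necessary: both algorithms lose the rate $O(\epsilon^{-1.5})$ once $T+J$ grows with $1/\epsilon$, however slowly.

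## 6 Conclusion

We determined the dimension-free complexity on $\mathcal P_s(B)$ when a fraction $1/T$ of the LL budget is available for replays. It is given by (3), without logarithmic factors. Each extra point per sample, up to $s+1$ points, improves the exponent of $T$. For ALS-SPIDER with $T+J\le\epsilon^{-1/2}$, the exact price of the inner loops is of order $\sqrt{T+J}$.

The hard problems have very large dimension, and the lower bound does not cover access to full Jacobians or to products with their transposes. We did not track the condition number. On the smaller class $\mathcal P_s^+(B)$, we do not know whether uncounted Hessian-vector products far from $y^*(x)$ can improve on (3).
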